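# A short proof that Riemannian gradient training can be run autonomously

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srimahajariyapong et al. showed that Riemannian gradient descent for a quantum learning model can be run without measurements when the loss is linear in expectation values. Their proof bounds a Lie–Trotter error and a group-commutator error, then propagates both through a recursive circuit. We prove the theorem without any of these three estimates. The unitaries that predetermined circuits can approximate form a closed group, and a second-order expansion shows that a gradient step never leaves it. We also recover their resource bound, for their circuit and every formula order, with a single power-series estimate in place of the two product-formula analyses. Symmetry inheritance is an immediate corollary, and the convergence guarantee holds on a step-size window twice as wide.

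## I. Introduction

Training a quantum model usually alternates between measuring a circuit and updating it classically. Srimahajariyapong et al. [1] recently showed how to avoid this loop for a broad family of losses. They build on Riemannian optimization of circuits [2] and on double-bracket algorithms [3, 4].

Their main result, Theorem 1 of Ref. [1], says that a circuit fixed before training can follow the gradient-descent trajectory to any accuracy. Their Theorem 3 bounds the cost. Both rest on the same three estimates:

1. a Lie–Trotter bound, imported from Ref. [5], which splits the gradient into commutators;
2. a remainder bound for the formula that implements each commutator;
3. a stability bound, needed because later gradients are evaluated at inexact iterates.

This raises a question: *how much of this error analysis does autonomous training require?*

In this work, we show that the autonomy theorem requires none of the three. We apply induction to the *exact* iterates and prove that each one lies in the closure of the predetermined circuits. The whole argument is Appendix A.

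We then turn to the resource bound. There we keep the stability argument of Refs. [1, 4] and replace the first two estimates by one. Each of the $N$ training samples contributes a block of gates whose power series has no linear term. In a suitable norm each block therefore has size at most $1+1/N$, so their product has size at most $e$.

The tools are classical. The fact that the generators of a closed matrix group form a Lie algebra goes back to von Neumann [6], and it underlies the universality proofs of Refs. [7, 8]. We use this idea uniformly over all datasets, so that one circuit serves for unknown data. In a related model, Kimmel et al. [9] simulate Hermitian polynomials of unknown states.

Bounding a product formula by a scalar series is also standard [10, 11]. The closest precedent is Lemmas 8 and 9 of Childs and Wiebe [10], who treat sums of commutators by adding a separate splitting formula. Applying their bound directly to all $N$ blocks would lose a factor $N^2$. We avoid this loss by removing the linear terms before multiplying.

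Our theorems are numbered as in Ref. [1]. The proofs use no result from that paper or from the other references.

## II. Framework

An *instance* consists of $n$-qubit density matrices $\rho_1,\dots,\rho_N$, Hermitian observables $O_1,\dots,O_N$, and an initial unitary $U_0$. Given labels $y_j$, the loss is

$$
\mathcal L(U)=\frac1N\sum_{j=1}^N f(\ell_j(U),y_j),\qquad \ell_j(U)=\operatorname{Tr}[U\rho_jU^\dagger O_j]. \tag{1}
$$

As in Ref. [1], training is *autonomous* if it uses no measurement, and the available operations are

$$
e^{it\rho_j},\qquad e^{itO_j}\qquad(t\in\mathbb R),\qquad U_0,\qquad U_0^\dagger . \tag{2}
$$

**Definition 1 (Word).** A *word* is a finite product of the operations (2) in which the order, the indices and the times are fixed in advance.

A word assigns a unitary to every instance, and running it is an autonomous protocol.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For unitaries, the triangle inequality gives

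$$
\|VW-V'W'\|\le\|V-V'\|+\|W-W'\|,\qquad\text{hence}\qquad \|V^r-W^r\|\le r\|V-W\|. \tag{3}
$$

## III. Description of the training algorithm

### A. Riemannian gradient descent

The autonomy condition of Ref. [1] is that, at every iterate, $\partial f/\partial\ell_j$ equals a predetermined real constant $c_j$. It holds in particular for the *linear loss*, where $f(\ell,y_j)=c_j\ell+b_j$. Under this condition, gradient descent with step sizes $s_k>0$ is the recursion

$$
U_{k+1}=e^{-s_kG(U_k)}U_k,\qquad G(U)=-\frac1N\sum_{j=1}^Nc_j\,[U\rho_jU^\dagger,O_j]. \tag{4}
$$

We set $\xi=\frac1N\sum_j|c_j|\,\|O_j\|$. We assume $\xi>0$, since otherwise $G=0$ and $U_k=U_0$ for all $k$.

### B. Autonomy from closure

Suppose that words can approximate $U$. Then they can approximate $Ue^{it\rho_j}U^\dagger$, and so any finite product of these gates with the gates $e^{itO_j}$. Suitable products of this kind converge to $e^{-sG(U)}$. The product is chosen first and the approximation of $U$ afterwards, so no gradient is ever evaluated at an inexact iterate. This gives the main theorem, proved in Appendix A.

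**Theorem 1 (Autonomous training).** *Fix the constants $c_1,\dots,c_N$, the step sizes, and a number $\omega>0$. For every $k\ge1$ and $\epsilon>0$ there are words $W_0,\dots,W_{k-1}$ such that the iterates (4) satisfy*

$$
\|W_{l-1}\cdots W_0U_0-U_l\|\le\epsilon\qquad(1\le l\le k)
$$

*for every instance with $\max_j\|O_j\|\le\omega$, on any number of qubits. Thus, under the autonomy condition, an autonomous protocol follows the gradient-descent trajectory to any accuracy.*

### C. Circuit synthesis

To discuss cost, we use the explicit circuit of Ref. [1]. A commutator formula of order $m\ge2$ is a real sequence $\alpha_1,\dots,\alpha_L$, with $L$ even, such that

$$
S(z;A,B):=e^{i\alpha_1zA}e^{i\alpha_2zB}\cdots e^{i\alpha_{L-1}zA}e^{i\alpha_LzB}=e^{z^2[B,A]}+O(z^{m+1}) \tag{5}
$$

for all Hermitian $A,B$. For example, $(1,1,-1,-1)$ has order two. Higher orders are constructed in Refs. [10, 12].

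One pass through the data is

$$
P_U(z)=\prod_{j=1}^NS\Big(\sqrt{|c_j|/N}\,z;\ \operatorname{sgn}(c_j)O_j,\ U\rho_jU^\dagger\Big). \tag{6}
$$

With $r$ passes per iteration, the compiled iterates are

$$
\tilde U_0=U_0,\qquad \tilde U_{l+1}=P_{\tilde U_l}\big(\sqrt{s_l/r}\big)^r\,\tilde U_l . \tag{7}
$$

Each is a word, because $e^{itU\rho_jU^\dagger}=Ue^{it\rho_j}U^\dagger$.

## IV. Properties and scaling

### A. Convergence guarantees

Convergence of the exact iterates follows by the usual route, also taken in Ref. [1]: a Taylor bound on the loss, in the spirit of Ref. [13], combined with a Polyak–Łojasiewicz inequality [14]. Appendix B gives the argument with a sharper commutator bound.

**Theorem 2 (Exponential convergence).** *Let the loss be linear, and let $0<s_{\min}\le s_k\le\theta/\xi$ for all $k$, with $0<\theta<1$. Then $\mathcal L(U_k)$ is nonincreasing and has a limit $\mathcal L_\infty$. Suppose also that, for some $\mu>0$ and all $k$,*

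$$
\tfrac12\|G(U_k)\|_2^2\ge\mu\,\big(\mathcal L(U_k)-\mathcal L_\infty\big). \tag{8}
$$

*Then the unitaries $U_k$ converge, and*

$$
\mathcal L(U_k)-\mathcal L_\infty\le q^k\big(\mathcal L(U_0)-\mathcal L_\infty\big),\qquad q=\max\{0,\,1-2(1-\theta)s_{\min}\mu\}.
$$

The formal version in Ref. [1] requires $s_k\le\theta/(2\xi)$ and takes convergence of $U_k$ as a hypothesis.

### B. Oracle complexity

The closure argument does not track the length of the words. The next theorem does, and its proof in Appendix C is independent of Appendix A. Define

$$
\kappa=\Big(\sum_{a=1}^L|\alpha_a|\Big)^2\,\max_j\Big(|c_j|\max\{1,\|O_j\|\}^2\Big).
$$

Let $\delta=1$ if $m=2$, and $\delta=0$ if $m\ge3$.

**Theorem 3 (Resource scaling).** *Suppose $s_l\le s$ for all $l$. Given $k\ge1$ and $\epsilon>0$, put*

$$
Y=\frac{\kappa\,(1+2\xi s)^k}{\xi\,\epsilon},\qquad r=\Big\lceil\kappa s\max\{5Y,\ \delta Y^2/N\}\Big\rceil .
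$$

*Then the circuit (7) satisfies $\|\tilde U_k-U_k\|\le\epsilon$. Its number of calls to the evolutions $e^{it\rho_j}$ and $e^{itO_j}$ is at most*

$$
\Big[\,1+LN+L\kappa s\max\{5NY,\ \delta Y^2\}\Big]^k . \tag{9}
$$

*The same bound holds for its number of calls to $U_0$ and $U_0^\dagger$.*

To compare with Ref. [1], treat the formula and the data constants $\xi,\kappa$ as fixed, and write $X=(1+4\xi s)^k$. Then $Y=O(X/\epsilon)$, so (9) has the form stated there:

$$
[s\,B_m(\epsilon)]^k,\qquad B_m(\epsilon)\in O\Big(\max\big\{NX/\epsilon,\ (X/\epsilon)^{2/(m-1)}\big\}\Big).
$$

Here the term $1+LN$, which comes from rounding $r$, has been absorbed, as it is in Ref. [1]. This is valid whenever $\epsilon=O(sX)$. In particular it is valid for fixed $s$, since we may assume $\epsilon\le2$. The explicit bound (9) needs no such condition, and it has $1+2\xi s$ in place of $1+4\xi s$.

### C. Symmetry inheritance

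**Theorem 4 (Symmetry inheritance).** *An operator that commutes with $U_0$ and with every $\rho_j$ and $O_j$ commutes with every iterate $U_k$ of (4).*

*Proof.* It commutes with each operation in (2), hence with every word. By Theorem 1, $U_k$ is a limit of words. ∎

## V. Canonical examples

Ref. [1] studies phase classification and unitary learning. In both tasks $c_j=-1$ and each $O_j$ is a projector. Theorem 3 therefore applies with $\xi=1$ and, for the four-gate formula, $\kappa=16$, whatever the number of qubits.

Replacing $O_j$ by $O_j-\tfrac12\mathbb 1$ shifts the loss by a constant and leaves $G$ unchanged. So Theorem 2 applies with $\xi=\tfrac12$ and covers every constant step $s<2$. This explains the monotone descent that Ref. [1] observed numerically at $s=1$, outside its proven window $s<\tfrac12$.

The threshold $2$ cannot be raised in general. Take $N=1$, $c_1=-1$, $O_1=|0\rangle\langle0|$ and the state $\cos\phi\,|0\rangle+\sin\phi\,|1\rangle$. The loss is $\sin^2\phi$ up to a constant, and one step sends $\phi$ to $\phi-s\sin\phi\cos\phi$. For $s>2$ and small $\phi\neq0$, the loss increases.

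## VI. Discussion

Autonomous training is possible because the gradient is a fixed linear combination of commutators of evolutions that words can already approximate. Quantitative error analysis is needed only for the cost, and there the splitting error and the commutator error can be bounded together.

The shorter analysis has a price in constants. Our $\kappa$, which replaces the remainder constant of Ref. [1], depends only on operator norms. It gains nothing when the data nearly commute, and we have not optimized the prefactors. The upper bound on the cost also remains exponential in $k^2$, as in Ref. [1].

## Artificial intelligence disclosure

This paper was written by Claude, an AI system. The proofs have not been independently refereed.

## Appendix A: Autonomous training (proof of Theorem 1)

Regard words and iterates as unitary-valued functions on the set of all instances with $\max_j\|O_j\|\le\omega$. Let $\Gamma$ be the set of uniform limits of words. It is closed under uniform limits, under adjoints and, by (3), under products.

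We claim that $U\in\Gamma$ implies $e^{-sG(U)}\in\Gamma$ for every $s>0$. Put

$$
A_j=ic_jO_j/N,\qquad B_j=iU\rho_jU^\dagger,\qquad\text{so that}\qquad\sum_j[A_j,B_j]=-G(U).
$$

For real $t$, both $e^{tA_j}$ and $e^{tB_j}=Ue^{it\rho_j}U^\dagger$ lie in $\Gamma$. Hence so does

$$
F(t):=\prod_{j=1}^Ne^{tA_j}e^{tB_j}e^{-tA_j}e^{-tB_j}.
$$

Multiplying out the exponential series gives, as $t\to0$,

$$
F(t)=\mathbb 1+t^2\sum_j[A_j,B_j]+O(t^3)=e^{-t^2G(U)}+O(t^3).
$$

The remainders are uniform over instances, because $\|A_j\|\le|c_j|\omega/N$ and $\|B_j\|\le1$. By (3),

$$
\big\|F(\sqrt{s/r})^r-e^{-sG(U)}\big\|\le r\cdot O(r^{-3/2})\longrightarrow0
$$

uniformly as $r\to\infty$. This proves the claim.

Since $U_0\in\Gamma$, induction shows that every $U_l$ and every $e^{-s_lG(U_l)}$ lies in $\Gamma$. Choose a word $W_l$ uniformly within $\epsilon/k$ of $e^{-s_lG(U_l)}$, and apply (3). ∎

## Appendix B: Training dynamics (proof of Theorem 2)

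Write $G=G(U)$, and let $g_+$ and $g_-$ be the largest and smallest eigenvalues of $iG$. Subtracting their midpoint from $iG$ changes no commutator. So, for every matrix $M$,

$$
\|[G,M]\|\le(g_+-g_-)\|M\|\le\sqrt2\,\|G\|_2\,\|M\|.
$$

Let $h(t)=\mathcal L(e^{-tG}U)$ and $\rho_j(t)=e^{-tG}U\rho_jU^\dagger e^{tG}$. Each $\rho_j(t)$ is a density matrix. Differentiating and using cyclicity of the trace,

$$
h'(0)=\frac1N\sum_jc_j\operatorname{Tr}\big(\rho_j(0)[G,O_j]\big)=\operatorname{Tr}(G^2)=-\|G\|_2^2,
$$

$$
|h''(t)|=\Big|\frac1N\sum_jc_j\operatorname{Tr}\big(\rho_j(t)[G,[G,O_j]]\big)\Big|\le2\xi\|G\|_2^2 .
$$

Taylor's theorem and $\xi s_k\le\theta$ give

$$
\mathcal L(U_{k+1})\le\mathcal L(U_k)-(1-\theta)s_k\|G(U_k)\|_2^2. \tag{B1}
$$

The loss is bounded, so it converges monotonically to some $\mathcal L_\infty$. Put $D_k=\mathcal L(U_k)-\mathcal L_\infty\ge0$. Inserting (8) into (B1) gives $D_{k+1}\le qD_k$, which is the stated rate. By (B1) again,

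$$
\|U_{k+1}-U_k\|^2\le s_k^2\|G(U_k)\|_2^2\le\frac{\theta}{(1-\theta)\xi}\,q^kD_0 .
$$

The increments are therefore summable, and $U_k$ converges. ∎

## Appendix C: Cost of the implementation

### 1. Error of one step

**Lemma 1.** *For every unitary $U$, every $s>0$ and every integer $r\ge1$,*

$$
\big\|P_U(\sqrt{s/r})^r-e^{-sG(U)}\big\|\le\eta(s):=\kappa s\left(\frac{5\kappa s}{r}+\delta\sqrt{\frac{\kappa s}{Nr}}\right).
$$

*Proof.* For a matrix power series $T(z)=\sum_pT_pz^p$, define

$$
|T|=\sum_{p\ge0}\|T_p\|\,\kappa^{-p/2}.
$$

This norm is submultiplicative, by the Cauchy product formula.

Write $G=G(U)$ and $P=P_U$, and let $S_j$ be the $j$th factor in (6). It is a product of exponentials $e^{zZ}$ whose generators $Z$ have norms summing to at most $\sqrt{\kappa/N}$. Its $p$th coefficient therefore has norm at most $(\kappa/N)^{p/2}/p!$. By (5), its linear coefficient vanishes. Hence

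$$
|S_j|\le1+\sum_{p\ge2}\frac{N^{-p/2}}{p!}\le1+\frac1N,\qquad |P|\le\Big(1+\frac1N\Big)^N\le e .
$$

Because no $S_j$ has a linear term, $P_1=0$, and $P_2$ and $P_3$ are the sums of the corresponding coefficients of the $S_j$. By (5), the quadratic coefficients sum to $-G$, and the cubic ones vanish when $m\ge3$. The coefficient bound above thus gives

$$
P_2=-G,\qquad\|G\|\le\kappa/2,\qquad\|P_3\|\le\delta\,\kappa^{3/2}/\sqrt N .
$$

So $E(z)=P(z)-e^{-z^2G}$ equals $P_3z^3$ plus terms of degree at least four, and $|E|\le e+e^{1/2}<5$. For $t\ge0$ with $\kappa t^2\le1$, we have $t^p\le(\kappa t^2)^2\kappa^{-p/2}$ for all $p\ge4$. Therefore

$$
\|E(t)\|\le\delta\,\frac{(\kappa t^2)^{3/2}}{\sqrt N}+5(\kappa t^2)^2 .
$$

This also holds when $\kappa t^2>1$, since $E(t)$ is a difference of two unitaries. Set $t=\sqrt{s/r}$ and apply (3). ∎

### 2. Number of oracle calls (proof of Theorem 3)

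*Accuracy.* This step follows Refs. [1, 4], except that we center the states. Replacing a density matrix $\rho$ by $\rho-\tfrac12\mathbb 1$, which has norm at most $\tfrac12$, shows that

$$
\|U\rho U^\dagger-V\rho V^\dagger\|\le\|U-V\|
$$

for unitaries $U,V$. Hence $\|G(U)-G(V)\|\le2\xi\|U-V\|$. For anti-Hermitian $A,B$,

$$
\|e^A-e^B\|=\Big\|\int_0^1e^{uA}(A-B)e^{(1-u)B}\,du\Big\|\le\|A-B\|.
$$

So the exact update $U\mapsto e^{-s_lG(U)}U$ is $(1+2\xi s)$-Lipschitz.

Let $\Delta_l=\|\tilde U_l-U_l\|$. Lemma 1 at $U=\tilde U_l$, with $\eta(s_l)\le\eta(s)$, gives $\Delta_{l+1}\le(1+2\xi s)\Delta_l+\eta(s)$. Since $\Delta_0=0$,

$$
\Delta_k\le\frac{(1+2\xi s)^k}{2\xi s}\,\eta(s)=\frac{\epsilon Y}{2}\left(\frac{5\kappa s}{r}+\delta\sqrt{\frac{\kappa s}{Nr}}\right)\le\epsilon .
$$

The last inequality holds because the choice of $r$ makes each term in parentheses at most $1/Y$.

*Count.* One iteration of (7) contains $LNr$ evolutions. Half of them are conjugated by $\tilde U_l$, so $\tilde U_{l+1}$ also contains $1+LNr$ copies of $\tilde U_l$ or its inverse. By induction, $\tilde U_k$ uses $(1+LNr)^k-1$ evolutions and $(1+LNr)^k$ copies of $U_0$ or $U_0^\dagger$. Substituting $r\le1+\kappa s\max\{5Y,\delta Y^2/N\}$ gives (9). ∎
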